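\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\sk}{{\rm sk}}
\newcommand{\sym}{{\rm sym}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Tracking the Average of Generic Spinning Targets: A Logarithmic Error Law for the Networked Visual Motion Observer in the Strong Coupling Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the networked visual motion observer of Hatanaka and Fujita follows the Euclidean mean of target orientations that do not stay close to each other. We consider $n\geq 12$ targets spinning at constant body velocities and cameras starting from a common estimate, and we send the mutual feedback gain to infinity before the time horizon. For rationally independent speeds, the mean repeatedly comes arbitrarily close to losing uniqueness. We prove that the observer nevertheless tracks it, for almost all speeds, initial orientations and initial estimates: the time-averaged angular error is $(\kappa+o(1))(\log k_e)/k_e$ as the visual feedback gain $k_e$ grows. The constant $\kappa>0$ is an explicit integral over the configurations with a non-unique mean. Finally, we give a resonant pair of targets for which the error is $\pi/2$ at every gain.
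\end{abstract}

\section{Introduction}

Cameras in a visual sensor network can estimate the average orientation of a group of objects even though each of them sees only one object. Hatanaka and Fujita \cite{HF} introduced the {\it networked visual motion observer} for this task, and recommended a large visual feedback gain $k_e$ together with a much larger mutual feedback gain $k_s$. Their tracking theorem assumes that any two target orientations differ by less than $\pi/2$ at all times, and that the estimates remain within $\pi/2$ of the average. The first assumption already fails for two bodies spinning at incommensurate constant speeds. It is then natural to ask what the observer does after the targets have dispersed.

Related works on $SO(3)$ treat fixed data \cite{TVT,WR} or a single reference attitude \cite{LFT}. The Euclidean mean \cite{M} is the leading eigenvector of a symmetric matrix \cite{MCCO}, and for $k_s\to\infty$ the observer becomes Oja's flow \cite{Oja} for this matrix. Tracking bounds for Oja's algorithm with drifting data are known under a uniform eigenvalue gap \cite{BJSY}, and Ohki \cite{Ohki} has recently posed the tracking question for the time-varying flow and given partial answers. In our problem there is no uniform gap. Each time the gap nearly closes, the estimate may be left near an unstable critical point of the averaging cost. It can then stay there for a long time, as in the delayed loss of stability \cite{N}.

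In this paper, we show that such events do not destroy tracking for generic spinning targets, and we find the leading term of the error. In the limit $k_s\to\infty$, the angular error averaged over an infinite horizon is
\[
\kappa\,\frac{\log k_e}{k_e}+O\Big(\frac{(\log k_e)^{2/3}}{k_e}\Big)
\]
for almost all initial phases and common initial estimates. The hypotheses are a Diophantine condition and a transversality condition. They hold for almost all data if $n\geq5$, and they imply $\kappa>0$ if $n\geq 12$. No bound on the spread of the targets or on the initial error is needed. To our knowledge, even convergence of the error to zero was not known in this situation. The order of the limits is a restriction: we do not treat an infinite horizon at a fixed finite $k_s$.

The proof estimates a Lyapunov exponent at large gain. Estimates of this kind for quasi-periodic Schr\"odinger equations are found in \cite{SS,GS,Bj}. Our passage from short to long horizons follows the method of Goldstein and Schlag \cite{GS}, see also \cite{Bo,DK}. The new steps are a short-horizon estimate across the closing gap, which determines an exponent of order $k_e$ up to $O(k_e^{-1/2}\log k_e)$, and the deduction of the error law from it.

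Section \ref{sec:2} describes the targets and their average, and Section \ref{sec:3} derives the strong coupling limit. Section \ref{sec:4} states the main result, Section \ref{sec:5} gives an example of failure, and Section \ref{sec:6} concludes. Proofs are in the appendices.

We close with notation. The norm $\|\cdot\|$ is the Euclidean or the operator norm. We write $\hat ab=a\times b$, let $\vee$ be the inverse of $\wedge$, and let $\sk$ and $\sym$ denote skew-symmetric and symmetric parts. For $X,Y\in SO(3)$, let $d(X,Y)\in[0,\pi]$ be the rotation angle of $X^TY$, $e_R(X):=\sk(X)^\vee$ and $\phi(X):=\tr(I-X)$. Then
\begin{equation}
\|e_R(X)-e_R(Y)\|^2\leq\|X-Y\|^2=\phi(X^TY)=4\sin^2(d(X,Y)/2).
\label{eq:phi}
\end{equation}
The normalized Lebesgue measure on $\T^n:=(\R/2\pi\mathbb Z)^n$ is $\mu$, and $\av{f}:=\int f\,d\mu$.

\section{Preparation for Spinning Targets}\label{sec:2}

\subsection{Rigid Body Motion}

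Fix $Q_i^0\in SO(3)$, unit axes $\xi_i\in\R^3$ and speeds $\nu=(\nu_1,\dots,\nu_n)\in\R^n$. For $\theta\in\T^n$ put $Q_i(\theta):=Q_i^0e^{\hat\xi_i\theta_i}$. Given the initial phase $\theta$, target $i$ has orientation $Q_i(\theta+t\nu)$ in the world frame at time $t$. Its body angular velocity is the constant $\nu_i\xi_i$. A dot over a function of $\theta$ denotes its derivative in the direction $\nu$. We omit positions, whose estimates obey a separate linear system \cite{HF}.

\subsection{Average on $SO(3)$}

The average $R^*(\theta)$ is the minimizer of $\sum_i\phi(R^TQ_i(\theta))$ over $R\in SO(3)$. Let $x,q_i\in\R^4$ be unit quaternions of $R$ and $Q_i$. Then $d(R,Q_i)$ is twice the angle between the lines $\R x$ and $\R q_i$, and the cost equals $4n(1-x^TKx)$ with
\[
K(\theta):=\frac1n\sum_{i=1}^nq_i(\theta)q_i(\theta)^T .
\]
This matrix is a trigonometric polynomial in $\theta$, is positive semi-definite and has trace one. We denote its eigenvalues by $\lambda_1\geq\dots\geq\lambda_4$ and orthonormal eigenvectors by $v=v_1,v_2,v_3,v_4$. Thus $v$ is a quaternion of $R^*$ \cite{MCCO}. The gap $g:=\lambda_1-\lambda_2\in[0,1]$ is Lipschitz, and the average is unique precisely outside
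\[
\Sigma:=\{\theta\in\T^n\,|\ g(\theta)=0\}.
\]

\begin{assumption}\label{ass:1}\mbox{}\\
(i) There are $c_\nu,\tau>0$ with $|l^T\nu|\geq c_\nu\|l\|^{-\tau}$ for all nonzero $l\in\mathbb Z^n$.\\
(ii) For each $\theta\in\Sigma$, let the columns of $V\in\R^{4\times m}$ be an orthonormal basis of the eigenspace of $\lambda_1$. The map sending $u\in\R^n$ to the traceless part of $V^T(\partial_uK)V$ is onto the traceless symmetric $m\times m$ matrices.
\end{assumption}

Item (i) holds for almost every $\nu$. It makes the flow $\theta\mapsto\theta+t\nu$ uniquely ergodic, with every forward orbit dense. The next lemma shows that item (ii) is also typical, and that the set $\Sigma$ cannot be avoided.

\begin{lemma}\label{lem:1}
Let the axes $\xi_i$ be arbitrary. If $n\geq5$, then Assumption \ref{ass:1}(ii) holds for almost every $(Q_i^0)\in SO(3)^n$. If $n\geq12$, then $\Sigma\neq\emptyset$ for every $(Q_i^0)$.
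\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:1}.
\end{IEEEproof}

Let $\Sigma_2\subseteq\Sigma$ be the set where $\lambda_1$ has multiplicity exactly two. Under Assumption \ref{ass:1} it is a manifold of dimension $n-2$. For $\theta\in\Sigma_2$ define $J_\theta\in\R^{2\times n}$ by
\[
J_\theta u:=\big(v_1^T(\partial_uK)v_1-v_2^T(\partial_uK)v_2,\ \ 2v_1^T(\partial_uK)v_2\big)^T .
\]
With $\mathcal H^{n-2}$ denoting surface measure, we set
\begin{equation}
\kappa:=\frac{2}{(2\pi)^n}\int_{\Sigma_2}\frac{\|J_\theta\nu\|}{\sqrt{\det(J_\theta J_\theta^T)}}\,d\mathcal H^{n-2}(\theta).
\label{eq:kappa}
\end{equation}
Another choice of $v_1,v_2$ multiplies $J_\theta$ from the left by an orthogonal matrix, so the integrand is well defined.

\section{Networked Visual Motion Observer with Strong Coupling}\label{sec:3}

Camera $i$ sees target $i$ and receives the estimates of its neighbors $j\in\N_i$. As in \cite{HF}, we assume that the error vector is recovered exactly from the image. In the world frame, the orientation estimates then satisfy
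\begin{equation}
\dot R_i=R_i\hat\omega_i,\qquad \omega_i=k_ee_R(R_i^TQ_i)+k_s\sum_{j\in\N_i}e_R(R_i^TR_j).
\label{eq:net}
\end{equation}

\begin{assumption}\label{ass:2}
The communication digraph is time-invariant, strongly connected and balanced. All cameras start from the same estimate $R_0\in SO(3)$.
\end{assumption}

Let $W$ be the spanning tree constant of \cite{HF}. We use only the following property, proved in \cite[Appendix D]{HF}: there is a root $i_0$ such that, for all $(R_i)$,
\begin{equation}
\sum_i\phi(R_{i_0}^TR_i)\leq W\sum_i\sum_{j\in\N_i}\phi(R_i^TR_j).
\label{eq:W}
\end{equation}
We compare (\ref{eq:net}) with the single equation
\begin{equation}
\dot R=R\hat\omega,\qquad \omega=\frac{k_e}{n}\sum_ie_R(R^TQ_i),\qquad R(0)=R_0 .
\label{eq:lim}
\end{equation}

\begin{lemma}\label{lem:2}
Under Assumption \ref{ass:2}, the bound
\[
\sum_i\phi(R(t)^TR_i(t))\leq nW\frac{k_e}{k_s}\big(e^{2k_et}-1\big)
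\]
holds as long as its right-hand side is less than one.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:2}.
\end{IEEEproof}

In quaternions, (\ref{eq:lim}) reads $\dot x=k_e(I-xx^T)Kx$. Hence $x=y/\|y\|$, where
\begin{equation}
\dot y=k_eK(\theta+t\nu)y .
\label{eq:lin}
\end{equation}
Let $\Phi_T(\theta)$ be the transition matrix of (\ref{eq:lin}) from time $0$ to time $T$.

\section{Tracking Performance Analysis}\label{sec:4}

From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and may change from line to line. They depend only on $(Q_i^0,\xi_i,\nu_i)_{i\leq n}$, as does the meaning of ``$k_e$ is sufficiently large''.

\subsection{Definition of Tracking Performance}

\begin{definition}\label{def:1}
The observer has {\it mean tracking errors} $E_d(k_e)$ and $E_\phi(k_e)$ if, for almost every $(\theta,R_0)\in\T^n\times SO(3)$ and every camera $i$,
\begin{align*}
\lim_{T\to\infty}\lim_{k_s\to\infty}\frac1T\int_0^Td\big(R^*(\theta+t\nu),R_i(t)\big)\,dt&=E_d(k_e),\\
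\lim_{T\to\infty}\lim_{k_s\to\infty}\frac1T\int_0^T\phi\big(R^*(\theta+t\nu)^TR_i(t)\big)\,dt&=E_\phi(k_e).
\end{align*}
The exceptional null set may depend on $k_e$.
\end{definition}

Thus $nE_\phi$ is the time average of the energy function $U_R$ of \cite{HF}. Remark \ref{rem:1} below explains why a time average has to replace the ultimate bound used there.

\subsection{Auxiliary Results}

Outside $\Sigma$, put $P:=I-vv^T$ and $A:=\lambda_1I-K$, and let $A^\dagger$ be the pseudo-inverse. Then $\dot v=A^\dagger\dot Kv$, so $\|\dot v\|\leq C/g$. Write a solution of (\ref{eq:lin}) with $v^Ty\neq0$ as $y=(v^Ty)(v+z)$, where $z\perp v$. The norm $\|z\|$ is the tangent of the angle between $\R y$ and $\R v$, and substitution gives
\begin{equation}
P\dot z=-k_eAz-\dot v-(\dot v^Tz)z .
\label{eq:z}
\end{equation}
This suggests that the estimate lags behind $v$ by the angle $h/k_e$, where
\[
h:=\|A^\dagger\dot v\|\leq C/g^2 .
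\]
The logarithm in our result arises because $h$ just fails to be integrable.

\begin{lemma}\label{lem:3}
Under Assumption \ref{ass:1}, $\kappa$ is finite and, for $0<\epsilon\leq1$,
\begin{equation}
\mu\{g<\epsilon\}\leq C\epsilon^2,\qquad \av{h\one_{g\geq\epsilon}}=\kappa\log(1/\epsilon)+O(1).
\label{eq:geo}
\end{equation}
If $\Sigma\neq\emptyset$, then $\kappa>0$, $\dim\Sigma=n-2$ and $g(\theta)\geq c\,{\rm dist}(\theta,\Sigma)$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:3}.
\end{IEEEproof}

Equation (\ref{eq:z}) does not show that the estimate returns to $v$ after a passage near $\Sigma$. To control this, we introduce the {\it deficit}
\[
D_T(\theta):=k_e\int_0^T\lambda_1(\theta+t\nu)\,dt-\log\|\Phi_T(\theta)\| .
\]
Since $\frac{d}{dt}\log\|y\|=k_ex^TKx$, the deficit is the minimum of $k_e\int_0^T(\lambda_1-x^TKx)\,dt$ over all initial estimates. In particular,
\begin{equation}
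0\leq D_T\leq k_eT,\qquad D_{2T}(\theta)\geq D_T(\theta)+D_T(\theta+T\nu).
\label{eq:super}
\end{equation}
Let $c_0:=\av{g}/2$, which is positive by (\ref{eq:geo}). By unique ergodicity we can fix $T_0\geq1$ such that
\begin{equation}
\int_0^Tg(\theta+t\nu)\,dt\geq c_0T\qquad\mbox{for all }\theta\mbox{ and all }T\geq T_0 .
\label{eq:T0}
\end{equation}
Finally, let $p_T:=\mu\{D_{2T}>c_0k_eT/8\}$.

\begin{lemma}\label{lem:4}
Under Assumption \ref{ass:1}, for sufficiently large $k_e$,
\[
\av{D_{2T_0}}\leq Ck_e^{-1/2}\log k_e,\qquad p_{T_0}\leq Ce^{-c\sqrt{k_e}} .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:4}.
\end{IEEEproof}

The first bound extends to the infinite horizon. Let $\gamma:=\lim_{T\to\infty}\av{\log\|\Phi_T\|}/T$ be the largest Lyapunov exponent of (\ref{eq:lin}).

\begin{lemma}\label{lem:5}
Under Assumption \ref{ass:1}, for sufficiently large $k_e$,
\[
0\leq k_e\av{\lambda_1}-\gamma\leq Ck_e^{-1/2}\log k_e .
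\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:5}.
\end{IEEEproof}

\subsection{Tracking Performance}

The main result is the following.

\begin{theorem}\label{thm:1}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold. Then the mean tracking errors of Definition \ref{def:1} exist for all sufficiently large $k_e$, and
\[
E_d(k_e)=\kappa\,\frac{\log k_e}{k_e}+O\Big(\frac{(\log k_e)^{2/3}}{k_e}\Big),\qquad
E_\phi(k_e)=O\Big(\frac{(\log k_e)^{2/3}}{k_e}\Big).
\]
The constant $\kappa$ is given by (\ref{eq:kappa}), and it is positive if and only if $\Sigma\neq\emptyset$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:6}.
\end{IEEEproof}

Combining the theorem with Lemma \ref{lem:1} gives the following statement.

\begin{corollary}
Let $n\geq12$, let the axes be arbitrary, and let Assumption \ref{ass:2} hold. For almost every $\nu$ and $(Q_i^0)$, we have $k_eE_d(k_e)/\log k_e\to\kappa\in(0,\infty)$ as $k_e\to\infty$.
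\end{corollary}

The tracking level in \cite[Theorem 2]{HF} always exceeds one, so that bound does not fall below the error of cameras that know their own targets and do not communicate. Theorem \ref{thm:1} shows that, in the setting of Definition \ref{def:1}, the time average of $U_R$ tends to zero even though the targets disperse.

\begin{remark}\label{rem:1}
Under Assumption \ref{ass:1} with $\Sigma\neq\emptyset$, no small ultimate bound is possible. Since $\kappa>0$, there is $\theta_0\in\Sigma_2$ with $J_{\theta_0}\nu\neq0$. The two leading eigenvalues cross transversally there, so $d(R^*(\theta_0-s\nu),R^*(\theta_0+s\nu))\to\pi$ as $s\to0$. Every orbit returns arbitrarily close to $\theta_0$. Hence any estimate with bounded angular velocity, including (\ref{eq:net}) with any finite gains, has $\limsup_{t\to\infty}d(R^*,R_i)\geq\pi/2$.
\end{remark}

\section{Example}\label{sec:5}

Assumption \ref{ass:1} cannot simply be omitted. Take two targets with $Q_i^0=I$, $\xi_i=[0\ 0\ 1]^T$ and $\nu=(1,-1)$. After a shift of time and a rotation of the world frame, we may assume $\theta=0$. Then
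\[
K={\rm diag}\big(\cos^2(t/2),\,0,\,0,\,\sin^2(t/2)\big).
\]
The average is $I$ when $\cos t>0$, and it is the half turn about $\xi_1$ when $\cos t<0$.

For almost every $R_0$, solving (\ref{eq:lin}) shows that $R(t)$ approaches the rotation about $\xi_1$ by an angle $\vartheta(t)\in(-\pi,\pi)$, where $\tan(\vartheta/2)$ is a constant multiple of $e^{-k_e\sin t}$. Since $\vartheta(\pi-t)=\vartheta(t)$, the errors of this periodic solution at times $t$ and $\pi-t$ add up to $\pi$. Therefore $E_d(k_e)=\pi/2$ for every $k_e>0$.

\section{Conclusions}\label{sec:6}

This paper has studied the networked visual motion observer for spinning targets with no restriction on their spread. For generic targets and in the strong coupling limit, the observer tracks the Euclidean mean in time average. When the gap closes, the leading term of the angular error is $\kappa(\log k_e)/k_e$, and it is determined by the configurations at which the mean is not unique. Whether the two limits in Definition \ref{def:1} can be interchanged remains open. Lemma \ref{lem:2} controls a finite $k_s$ only on a finite horizon, and our long-horizon argument uses the linearity of (\ref{eq:lin}).

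\appendices

\section{Proof of Lemma \ref{lem:1}}\label{app:1}

Among symmetric matrices of trace one, those whose largest eigenvalue has multiplicity exactly $m\in\{2,3,4\}$ form a manifold $\mathcal M_m$. Its normal space consists of the traceless symmetric matrices supported on the leading eigenspace. Assumption \ref{ass:1}(ii) says that $K$ is transversal to each $\mathcal M_m$.

Consider first the map $(Q_i)\mapsto\frac1n\sum_iq_iq_i^T$ on all of $SO(3)^n$. If it is not transversal at a point, there is a nonzero normal matrix $X$ with $q_i^TXq'=0$ for all $i$ and all $q'\perp q_i$. Each $q_i$ is then an eigenvector of $X$. The matrix $X$ has a positive and a negative eigenvalue, and one of them has an eigenspace $\mathcal L$ of dimension at most two. This space lies in the leading eigenspace of $K$, and every $q_i$ lies in $\mathcal L\cup\mathcal L^\perp$.

If $\dim\mathcal L=2$, such configurations lie in a compact set of dimension at most $n+4$. If $\dim\mathcal L=1$, the number of $q_i$ in $\mathcal L$ is $n\lambda_1\geq n/4>1$, and the configurations lie in a compact set of dimension at most $3+2(n-2)$. For $n\geq5$, both dimensions are less than $2n$. Hence the $(Q_i^0)$ for which some $(Q_i(\theta))$ belongs to one of these sets form a closed null set. On its complement, the map $((Q_i^0),\theta)\mapsto K$ is transversal to each $\mathcal M_m$, because $((Q_i^0),\theta)\mapsto(Q_i(\theta))$ is a submersion. The parametric transversality theorem gives the first claim.

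Now let $n\geq12$, and suppose that $\lambda_1$ is simple at a point where it attains its minimum over $\T^n$. Put $q_i':=\partial q_i/\partial\theta_i$ and note that $q_i''=-q_i/4$. Stationarity gives $(v^Tq_i)(v^Tq_i')=0$ for all $i$. Since $\sum_i(v^Tq_i)^2=n\lambda_1>n/4\geq3$, at least four indices satisfy $v^Tq_i\neq0$. For these indices, $q_i'$ lies in the three-dimensional space $v^\perp$. There is thus a nonzero $u$ supported on them with
\[
(\partial_uK)v=\frac1n\sum_iu_i(v^Tq_i)q_i'=0 .
\]
The second order perturbation formula then gives
\[
\partial_u^2\lambda_1=v^T(\partial_u^2K)v=-\frac1{2n}\sum_iu_i^2(v^Tq_i)^2<0,
\]
which contradicts minimality.

\section{Proof of Lemma \ref{lem:2}}\label{app:2}

Put $U:=\sum_i\phi(R^TR_i)$, $\Delta:=\sum_i\sum_{j\in\N_i}\phi(R_i^TR_j)$ and $e_i:=e_R(R^TR_i)$. Then $\dot U=2\sum_ie_i^T(\omega_i-\omega)$. We use the passivity inequality of \cite{IHFS,HF},
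\begin{align*}
\phi(XY)-\phi(X)-2e_R(X)^Te_R(Y)&=\tr\big(\sym(X)(I-\sym(Y))\big)\\
&\geq(1-\phi(X)/2)\phi(Y),
\end{align*}
with $X=R^TR_i$ and $Y=R_i^TR_j$. Since the graph is balanced, the mutual feedback contributes at most $-k_s\Delta/2$ to $\dot U$ while $U\leq1$.

Let $b_i:=e_R(R^TQ_i)-\omega/k_e$, so that $\sum_ib_i=0$ and $\sum_i\|b_i\|^2\leq n$. By (\ref{eq:phi}) and (\ref{eq:W}), the remaining contribution is
\[
2k_e\sum_ie_i^T\big(e_R(R_i^TQ_i)-e_R(R^TQ_i)\big)+2k_e\sum_i(e_i-e_{i_0})^Tb_i\leq2k_eU+2k_e\sqrt{nW\Delta}.
\]
Maximizing over $\Delta$ gives $\dot U\leq2k_eU+2nWk_e^2/k_s$ while $U\leq1$. Since $U(0)=0$, the lemma follows.

\section{Proof of Lemma \ref{lem:3}}\label{app:3}

The lemma is immediate if $\Sigma=\emptyset$. Otherwise, let $\lambda_1$ have multiplicity $m$ at $\theta_0\in\Sigma$. Near $\theta_0$, choose a smooth orthonormal frame $V(\theta)$ of the invariant subspace of the $m$ largest eigenvalues, and let $Z(\theta)$ be the traceless part of $V^TKV$. At $\theta_0$, the terms containing derivatives of $V$ cancel, so $\partial_uZ$ is the traceless part of $V^T(\partial_uK)V$. By Assumption \ref{ass:1}(ii), we can complete $Z$ to local coordinates $(Z,\eta)$. Finitely many such charts cover $\Sigma$.

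In each chart, $g$ is the gap between the two largest eigenvalues of $Z$. A change of $Z$ of norm $g/2$ closes this gap, so compactness gives $g\geq c\,{\rm dist}(\cdot,\Sigma)$. The charts also show that $\Sigma_2$ is a nonempty manifold of dimension $n-2$ with tangent spaces $\ker J_\theta$, and that $\Sigma\setminus\Sigma_2$ has dimension at most $n-5$.

Parametrize $Z$ by its eigenvector matrix $\mathcal O\in O(m)$ and the gaps $g_j=\lambda_j-\lambda_{j+1}\geq0$, where $g_1=g$. Weyl's integration formula \cite{AGZ} reads
\[
dZ={\rm const}\cdot\prod_{i<j\leq m}(\lambda_i-\lambda_j)\,dg_1\cdots dg_{m-1}\,d\mathcal O .
\]
The factor $g_1$ gives $\mu\{g<\epsilon\}\leq C\epsilon^2$. For $m\geq3$ the density is $O((\lambda_1-\lambda_3)^3)$, so $(\lambda_1-\lambda_3)^{-2}$ is integrable on $\T^n$.

Put $b:=|v_2^T\dot Kv_1|$. Since $h^2=\sum_{j\geq2}(v_j^T\dot Kv_1)^2/(\lambda_1-\lambda_j)^4$, the difference $h-b/g^2$ is integrable. The function $b$ is Lipschitz in $(g_1,\dots,g_{m-1},\mathcal O,\eta)$. Using a smooth partition of unity, we see that the image of the measure $b\,d\mu$ under $g$ has a density $s\chi(s)$ near $s=0$, with $\chi$ Lipschitz. Hence
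\[
\av{h\one_{g\geq\epsilon}}=\chi(0)\log(1/\epsilon)+O(1).
\]

To identify $\chi(0)$, note that the measures $2\epsilon^{-2}b\one_{g<\epsilon}\,d\mu$ converge weakly to a measure of mass $\chi(0)$ on $\Sigma$. In the above coordinates, this measure has a density on $\{g_1=0\}$, so it gives no mass to $\{g_1=g_2=0\}$. It can therefore be computed in charts with $m=2$. There, the vector $\zeta:=(Z_{11}-Z_{22},2Z_{12})$ has norm $g$, and its Jacobian on $\Sigma_2$ is $J_\theta$. Moreover,
\[
b=\tfrac12\|J_\theta\nu\|\,|\sin\varphi|+O(g),
\]
where $\theta$ is the point with coordinates $(0,\eta)$ and $\varphi$ is the angle between $\zeta$ and $J_\theta\nu$. Polar coordinates in $\zeta$, the coarea formula and $\int_0^{2\pi}\frac12|\sin\varphi|\,d\varphi=2$ give $\chi(0)=\kappa$.

Finally, suppose that $\kappa=0$. Then $\nu$ is everywhere tangent to $\Sigma_2$, so an orbit starting in $\Sigma_2$ stays there unless it meets $\Sigma\setminus\Sigma_2$. The orbits meeting $\Sigma\setminus\Sigma_2$ fill a set of Hausdorff dimension at most $n-4$, which cannot contain $\Sigma_2$. Some whole orbit therefore lies in $\Sigma$. Since it is dense, we get $\Sigma=\T^n$, which contradicts (\ref{eq:geo}).

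\section{Proof of Lemma \ref{lem:4}}\label{app:4}

In the remaining appendices, $k$ stands for $k_e$. Let $B(\theta,\rho)$ denote a ball and $\Gamma^s$ the $s$-neighborhood of a set $\Gamma$. We use two known results.

\begin{fact}[{Tube estimate \cite[Ch.~5]{YC}}]\label{f:tube}
If $\Gamma\subset\T^n$ is compact, subanalytic and of dimension at most $n-1$, then $\mu(\Gamma^s\cap B(\theta,\rho))\leq C_\Gamma s\rho^{n-1}$ for all $\theta$, $s>0$ and $0<\rho\leq1$.
\end{fact}

\begin{fact}[{Cartan's estimate \cite[Ch.~I]{L}}]\label{f:cartan}
Let $F$ be holomorphic on the closed disc of radius $6\rho$ about $0$, with $|F|\leq1$ and $|F(0)|\geq e^{-a}$, $a>0$. For $s>0$, the set of $t\in[-\rho,\rho]$ with $|F(t)|<e^{-sa}$ has length at most $C\rho e^{-cs}$, with absolute constants.
\end{fact}

Put $T:=2T_0$, $D:=D_T$, $r:=k^{-1/2}$ and
\[
H(\theta):=\int_0^T\frac{dt}{g(\theta+t\nu)+r}\in[T/2,\ T\sqrt k].
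\]
Fix $L\geq1$ with $L^2>2\max\|\dot K\|$. We call $\theta$ {\it regular} if $g(\theta+t\nu)\geq Lr$ for all $t\in[0,T]$.

{\it Step 1: regular phases.} Let $\theta$ be regular and solve (\ref{eq:z}) with $z(0)=0$. Then
\begin{equation}
\frac{d}{dt}\,\frac12\log(1+\|z\|^2)=-k\varrho-\dot v^Tz,\qquad \varrho:=\frac{z^TAz}{1+\|z\|^2}=\lambda_1-x^TKx .
\label{eq:energy}
\end{equation}
By the choice of $L$, the right-hand side is negative when $\|z\|=1$. Thus $\|z\|\leq1$ and $\varrho\geq g\|z\|^2/2$, which gives $|\dot v^Tz|\leq k\varrho/2+\|\dot v\|^2/(kg)$. Integrating (\ref{eq:energy}), we obtain
\begin{equation}
D(\theta)\leq k\int_0^T\varrho\,dt\leq\frac Ck\int_0^Tg^{-3}\,dt\leq CH(\theta).
\label{eq:reg}
\end{equation}
By (\ref{eq:geo}), $\av{g^{-3}\one_{g\geq r}}\leq C/r$. Hence the regular phases contribute at most $Cr$ to $\av D$. If $\Sigma=\emptyset$, all phases are regular for large $k$ and the lemma follows. We assume $\Sigma\neq\emptyset$ from now on.

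{\it Step 2: a covering.} The set $\Gamma:=\Sigma+[-T,T]\nu$ is compact and subanalytic, and has dimension at most $n-1$. By Lemma \ref{lem:3}, if $\theta$ is not regular, then $\theta+t\nu\in\Gamma^{Cr}$ for all $t\in[0,T]$. By Fact \ref{f:tube}, there is a constant $L'$ such that, for large $k$, every ball of radius $\rho:=L'r$ contains a regular point. Choose a maximal $\rho$-separated set of regular points $\theta_0$. The $O(r^{-n})$ balls $B(\theta_0,2\rho)$ cover $\T^n$ with bounded overlap.

{\it Step 3: the deficit in one ball.} Let $X$ be real symmetric, and let a unit vector $x$ make the angle $\alpha$ with $v$. Where $g>0$,
\begin{equation}
x^T(K+X)x\leq\lambda_1-g\sin^2\alpha+v^TXv+2\|X\|\sin\alpha\leq\lambda_1+v^TXv+\|X\|^2/g .
\label{eq:pert}
\end{equation}
Fix a center $\theta_0$. For $u\in\mathbb C^n$, define the affine function
\[
\Lambda(u):=k\int_0^T\big(\lambda_1+v^T(\partial_uK)v\big)(\theta_0+t\nu)\,dt,
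\]
where $\partial_u=\sum_iu_i\partial/\partial\theta_i$. If $\|u\|\leq12\rho$, the Hermitian part of $K(\theta_0+t\nu+u)$ is real and equals $(K+\partial_{{\rm Re}\,u}K)(\theta_0+t\nu)+O(r^2)$. Denote its largest eigenvalue by $\tilde\lambda(t,u)$. By (\ref{eq:pert}) and $kr^2=1$, there is a constant $C_1$ with
\begin{equation}
\log\|\Phi_T(\theta_0+u)\|\leq k\int_0^T\tilde\lambda(t,u)\,dt\leq{\rm Re}\,\Lambda(u)+C_1H(\theta_0).
\label{eq:cx}
\end{equation}

Choose real unit vectors $y_0,y_1$ with $y_1^T\Phi_T(\theta_0)y_0=\|\Phi_T(\theta_0)\|$, and consider the holomorphic function
\[
F(u):=y_1^T\Phi_T(\theta_0+u)y_0\;e^{-\Lambda(u)-C_1H(\theta_0)} .
\]
By (\ref{eq:cx}), $|F|\leq1$ for $\|u\|\leq12\rho$. By (\ref{eq:reg}), $|F(0)|\geq e^{-CH(\theta_0)}$. For real $u$ we have $\tilde\lambda(t,u)=\lambda_1(\theta_0+u+t\nu)$, so the second inequality in (\ref{eq:cx}) gives $D(\theta_0+u)\leq-\log|F(u)|$. We apply Fact \ref{f:cartan} on each real line through $u=0$ and integrate in polar coordinates to get
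\begin{equation}
\mu\{\theta\in B(\theta_0,2\rho)\,|\ D(\theta)>sH(\theta_0)\}\leq Cr^ne^{-cs}.
\label{eq:tail}
\end{equation}
Since $H\leq T\sqrt k$, summing over the balls with $s=c_0\sqrt k/16$ proves the bound on $p_{T_0}$.

{\it Step 4: the other phases.} Since $g$ is Lipschitz, $H\geq cH(\theta_0)$ on $B(\theta_0,2\rho)$. Integrating (\ref{eq:tail}) in $s$ thus gives $\int_{B(\theta_0,2\rho)}D\,d\mu\leq C\int_{B(\theta_0,2\rho)}H\,d\mu$. We sum over the balls containing a phase that is not regular. Their translates by $t\nu$, $0\leq t\leq T$, lie in $\Gamma^{Cr}$. By Fubini's theorem, the sum is at most
\begin{equation}
C\int_{\Gamma^{Cr}}\frac{d\mu}{g+r}.
\label{eq:last}
\end{equation}
The $\epsilon$-neighborhood of $\{g<\epsilon\}$ lies in $\{g<C\epsilon\}$. By (\ref{eq:geo}), the set $\{g<\epsilon\}$ can therefore be covered by $C\epsilon^{2-n}$ balls of radius $\epsilon$. Fact \ref{f:tube} gives $\mu(\Gamma^{Cr}\cap\{g<\epsilon\})\leq Cr\epsilon$, and also $\mu(\Gamma^{Cr})\leq Cr$. Summing over dyadic $\epsilon\in[r,1]$ bounds (\ref{eq:last}) by $Cr\log(1/r)$. Together with Step 1, this proves the bound on $\av D$.

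\section{Proof of Lemma \ref{lem:5}}\label{app:5}

We use two more known results.

\begin{fact}[{\cite[Ch.~4]{Bo}}]\label{f:fourier}
Let $f$ be $2\pi$-periodic and subharmonic on the strip $|{\rm Im}\,\zeta|<1$, with $|f|\leq a$. The Fourier coefficients of its restriction to $\R$ satisfy $|f_j|\leq Ca/|j|$ for $j\neq0$.
\end{fact}

\begin{fact}[{Avalanche principle \cite{GS}, \cite[Ch.~2]{DK}}]\label{f:ap}
There are $c,C>0$ with the following property. Let $0<a<1$ and $0<a'\leq ca^2$. Suppose that the two largest singular values of each of $M_0,\dots,M_{N-1}\in GL(4,\R)$ satisfy $s_2/s_1\leq a'$, and that $\|M_{j+1}M_j\|\geq a\|M_{j+1}\|\|M_j\|$ for $0\leq j\leq N-2$. Then
\[
\Big|\log\|M_{N-1}\cdots M_0\|+\sum_{j=1}^{N-2}\log\|M_j\|-\sum_{j=0}^{N-2}\log\|M_{j+1}M_j\|\Big|\leq CN\frac{a'}{a^2}.
\]
\end{fact}

Put $w_T:=D_T/(kT)\in[0,1]$, $\delta_T:=\av{w_T}$ and $\beta_T:=2\delta_{2T}-\delta_T$. By (\ref{eq:super}), $\delta_T\leq\delta_{2T}\leq\beta_T$. We have to bound $\delta_\infty:=\lim_{T\to\infty}\delta_T=\av{\lambda_1}-\gamma/k$.

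{\it Step 1: a variance bound uniform in $k$.} The function $T^{-1}\int_0^T\lambda_1(\theta+t\nu)\,dt$ is Lipschitz, uniformly in $T$. The function $(kT)^{-1}\log\|\Phi_T\|$ is subharmonic in each $\theta_i$, and its absolute value is at most $C$ for $|{\rm Im}\,\theta_i|<1$. Let $w_{T,l}$, $l\in\mathbb Z^n$, be the Fourier coefficients of $w_T$. Fact \ref{f:fourier} in each variable and Parseval's identity give, for $a\geq1$,
\[
\sum_{\|l\|_\infty>a}|w_{T,l}|^2\leq C/a .
\]
Next, $\Phi_T(\theta+t\nu)\Phi_t(\theta)=\Phi_t(\theta+T\nu)\Phi_T(\theta)$ and $\|\Phi_t^{\pm1}\|\leq e^{kt}$ for $t\geq0$. Hence $|w_T(\theta+t\nu)-w_T(\theta)|\leq Ct/T$. Using Parseval's identity and letting $t\to0$, we get $\sum_l(l^T\nu)^2|w_{T,l}|^2\leq C/T^2$. By Assumption \ref{ass:1}(i), the variance of $w_T$ is at most $C(a^{2\tau}/T^2+1/a)$. With $\sigma:=2/(2\tau+1)$ and $a=T^\sigma$, it is at most $CT^{-\sigma}$. Since $p_T=\mu\{w_{2T}>c_0/16\}$, Chebyshev's inequality gives, for $T\geq1$,
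\begin{equation}
\beta_T\leq c_0/32\quad\Longrightarrow\quad p_T\leq CT^{-\sigma}.
\label{eq:cheb}
\end{equation}

{\it Step 2: change of horizon.} Let $T\geq T_0$ and let $N\geq2$ be an integer. Outside a set of measure $Np_T$, we have $D_{2T}(\theta+jT\nu)\leq c_0kT/8$ for $0\leq j\leq N-2$. For such $\theta$, put $M_j:=\Phi_T(\theta+jT\nu)$.

The second exterior power of (\ref{eq:lin}) shows that $s_1s_2\leq\exp(k\int(\lambda_1+\lambda_2)\,dt)$ for each $M_j$, the integral being taken over its time interval. By (\ref{eq:super}) and (\ref{eq:T0}),
\[
\frac{s_2(M_j)}{s_1(M_j)}\leq e^{-c_0kT+2D_T(\theta+jT\nu)}\leq e^{-3c_0kT/4},\qquad
\frac{\|M_{j+1}M_j\|}{\|M_{j+1}\|\|M_j\|}\geq e^{-c_0kT/8}.
\]
For large $k$, Fact \ref{f:ap} applies. The integrals of $\lambda_1$ cancel, and we obtain
\[
\Big|D_{NT}(\theta)+\sum_{j=1}^{N-2}D_T(\theta+jT\nu)-\sum_{j=0}^{N-2}D_{2T}(\theta+jT\nu)\Big|\leq CNe^{-c_0kT/2}.
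\]
On the excluded set, the left-hand side is at most $2NkT$. Integrating and dividing by $NkT$ yields
\[
\delta_{NT}=\beta_T-\frac2N(\delta_{2T}-\delta_T)+O\big(Np_T+e^{-c_0kT/2}\big).
\]
We use this with $N$ and with $2N$. The middle terms cancel in $2\delta_{2NT}-\delta_{NT}$, so
\begin{equation}
|\beta_{NT}-\beta_T|\leq C\big(Np_T+e^{-c_0kT/2}\big).
\label{eq:step}
\end{equation}

{\it Step 3: induction.} Lemma \ref{lem:4} gives $\beta_{T_0}\leq2\delta_{2T_0}\leq Ck^{-3/2}\log k$. Let $T_1:=\lceil k^{2/\sigma}\rceil T_0$. By (\ref{eq:step}) and the bound on $p_{T_0}$, we also have $\beta_{T_1}\leq Ck^{-3/2}\log k$.

Now put $T_{j+1}:=2T_j$ for $j\geq1$. As long as $\beta_{T_j}\leq c_0/32$, (\ref{eq:cheb}) and (\ref{eq:step}) give $\beta_{T_{j+1}}\leq\beta_{T_j}+CT_j^{-\sigma}$. These increments sum to at most $CT_1^{-\sigma}\leq Ck^{-2}$. For large $k$, the condition $\beta_{T_j}\leq c_0/32$ therefore holds for all $j$, and
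\[
\delta_\infty\leq\sup_j\beta_{T_j}\leq Ck^{-3/2}\log k .
\]

\section{Proof of Theorem \ref{thm:1}}\label{app:6}

{\it Step 1: the steady state.} The sum of the two largest Lyapunov exponents of (\ref{eq:lin}) is at most $k\av{\lambda_1+\lambda_2}$. Their difference is thus at least $k(\av g-2\delta_\infty)$, which is positive for large $k$ by Lemma \ref{lem:5}. By Oseledets' theorem, there is a measurable invariant line $\R x(\theta)$, $\|x(\theta)\|=1$, with exponent $\gamma$. For almost every $\theta$, the angle between $\R y(t)$ and $\R x(\theta+t\nu)$ tends to zero for all $y(0)$ outside a hyperplane.

Let $\alpha(\theta)\in[0,\pi/2]$ be the angle between $\R x(\theta)$ and $\R v(\theta)$. By Lemma \ref{lem:2} and Birkhoff's theorem, the limits in Definition \ref{def:1} exist and
\[
E_d=2\av\alpha,\qquad E_\phi=4\av{\sin^2\alpha}.
\]
Birkhoff's theorem also gives $\gamma=k\av{x^TKx}$. Hence Lemma \ref{lem:5} yields
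\begin{equation}
\av{g\sin^2\alpha}\leq\av{\lambda_1-x^TKx}\leq Ck^{-3/2}\log k .
\label{eq:regret}
\end{equation}

{\it Step 2: comparison with the predicted lag.} Let $\epsilon:=k^{-1/2}(\log k)^{1/3}$. Then $k\epsilon^2\to\infty$, and the right-hand side of (\ref{eq:regret}) is $C\epsilon^3$. On $\{g>0\}$, let $z$ be the coordinate of $x(\theta)$ used in (\ref{eq:z}), and put
\[
z_0:=-A^\dagger\dot v/k,\qquad Y:=\min\{\|z-z_0\|,1\},
\]
with $Y:=1$ if $x\perp v$. The function $Y$ does not depend on the signs of $x$ and $v$, and it is locally Lipschitz along orbits in $\{g>0\}$. Since $\|A^\dagger\|=1/g$ and $\|\frac{d}{dt}A^\dagger\|\leq C/g^2$, we have
\[
\|z_0\|=\frac hk\leq\frac{C}{kg^2},\qquad\|\dot z_0\|\leq\frac{C}{kg^3}.
\]

Suppose that $g>\epsilon/2$ and $k$ is large, so that $\|z_0\|\leq1/2$. Where $Y<1$, equation (\ref{eq:z}) gives
\[
\dot Y\leq-kgY+\frac Cg\big(Y^2+\|z_0\|^2\big)+\|\dot z_0\|\leq-\frac{kg}{2}Y+\frac{C}{kg^3}.
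\]
Where $Y=1$, we have $\dot Y=0$ at almost every time. Thus, almost everywhere on $\{g>\epsilon/2\}$,
\begin{equation}
\dot Y\leq-\frac{kg}2Y+\frac{C}{kg^3}+\frac{kg}{2}\one_{Y=1}.
\label{eq:Y}
\end{equation}
On this set, $Y=1$ implies $\tan\alpha\geq1/2$. By (\ref{eq:regret}), $\mu\{Y=1,\ g>\epsilon/2\}\leq C\epsilon^2$.

Let $\psi(s)$ equal $0$ for $s\leq\epsilon/2$, equal $1/s$ for $s\geq\epsilon$, and be affine in between. Then $0\leq s\psi(s)\leq1$ and $|\psi'(s)|\leq2/s^2$. Since $\mu$ is invariant, the increment of the bounded function $\psi(g)Y$ over a unit time has mean zero. By (\ref{eq:Y}) and $|\dot g|\leq C$,
\[
\frac k2\av{Y\one_{g\geq\epsilon}}\leq\frac Ck\av{g^{-4}\one_{g>\epsilon/2}}+Ck\epsilon^2+C\av{g^{-2}Y\one_{g>\epsilon/2}} .
\]
By (\ref{eq:geo}), the first term on the right is at most $C/(k\epsilon^2)\leq C$, and the last is at most $C+C\epsilon^{-2}\av{Y\one_{g\geq\epsilon}}$. As $\epsilon^{-2}=o(k)$, we conclude that
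\begin{equation}
\av{Y\one_{g\geq\epsilon}}\leq C\epsilon^2 .
\label{eq:Ymean}
\end{equation}

{\it Step 3: the errors.} On $\{g\geq\epsilon\}$, the relation $\alpha=\arctan\|z\|$ gives
\[
\big|\alpha-\|z_0\|\big|\leq2Y+\|z_0\|^2,\qquad\sin^2\alpha\leq2Y+2\|z_0\|^2 .
\]
By (\ref{eq:geo}), $\av{\|z_0\|^2\one_{g\geq\epsilon}}\leq C/(k\epsilon)^2\leq C/k$, and the remaining set $\{g<\epsilon\}$ has measure at most $C\epsilon^2$. With (\ref{eq:Ymean}) and Lemma \ref{lem:3}, we obtain $E_\phi=O(\epsilon^2)$ and
\[
E_d=\frac2k\av{h\one_{g\geq\epsilon}}+O(\epsilon^2)=\frac{2\kappa}{k}\log\frac1\epsilon+O(\epsilon^2).
\]
Since $\epsilon^2=(\log k)^{2/3}/k$ and $2\log(1/\epsilon)=\log k-\frac23\log\log k$, these are the stated formulas. The claim on the sign of $\kappa$ follows from (\ref{eq:kappa}) and Lemma \ref{lem:3}.

\end{document}
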